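# Quadratically Fewer Communication Steps for Any Nonexpansive Distributed Algorithm with Replicas and Randomized Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most distributed learning algorithms alternate local computation with averaging. Running $T$ steps of a master/slave algorithm directly on a network of diameter $D$ takes order $DT$ communication rounds, because each average must be completed before the next step begins. Decentralized variants are usually designed one algorithm at a time, and they change the iterates.

This paper gives one black-box transformation, called `Replica-Tracking`, that reproduces all iterates of the original algorithm to accuracy $\varepsilon$. If the local updates are nonexpansive, it needs only $O(\sqrt{T\log(T/\varepsilon)})$ sequential exchanges, and the number of vectors sent grows by a polylogarithmic factor. The updates may be nonlinear, random and time-varying, and may have private state. No gradient structure or data homogeneity is assumed. The price is additional local computation. Consequently, every such master/slave algorithm runs on any connected network in $\widetilde O(T+D\sqrt T)$ rounds with one vector per edge per round. Likewise, the square-root saving of Chebyshev acceleration survives when arbitrary nonexpansive maps are inserted between gossip steps. For updates whose Lipschitz constants have product $\Gamma$, we show that $\Theta(\min\{T,\sqrt{T\log(\Gamma/\varepsilon)}\})$ exchanges are necessary and sufficient when $\varepsilon\le 1/T$. The lower bound holds in high dimension for all randomized protocols, without a span assumption.

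## 1 Introduction

Distributed algorithms are easiest to design and analyze in the *master/slave* setting, where a server averages the agents' vectors after each local update. Many systems instead operate in the *network* setting, where agents talk only to their neighbors in a graph. One global average then takes a number of rounds proportional to the diameter $D$, which is large for rings and grids.

Li, Cen, Chen and Chi [LCCC20] asked whether master/slave methods can be moved to such networks without giving up their guarantees. They proposed gradient tracking with extra averaging as a general recipe, and analyzed it for DANE, SVRG and SARAH. Their proofs are specific to these methods and use strong convexity. In each resulting bound, a network factor multiplies the number of iterations.

We study a strong form of their question. Suppose that the local updates of a master/slave algorithm are given as black boxes. How much communication does a network need to produce *the same iterates*? An answer transfers every guarantee that tolerates a small perturbation of the iterates, whether it concerns optimization error, implicit regularization or sampling accuracy.

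### 1.1 Our Contributions

We show that the network factor need not multiply $T$. For nonexpansive updates and $T\ge D^2$, any connected network keeps pace with a parameter server up to logarithmic factors.

**Algorithmic developments.** Each agent runs several staggered copies of the original algorithm, which we call replicas. Averaging amounts to subtracting the agent's disagreement with the others. A replica usually does not wait for this quantity. It subtracts a prediction made from the replicas ahead of it. We construct a randomized predictor that rarely waits and needs few messages, yet does not amplify errors in mean square. The same transformation applies to gossip algorithms.

**Performance analysis.** Table 1 lists the resulting bounds. The upper bounds follow from one inequality for the predictor, and use only the Lipschitz constants of the local updates. A reduction from pointer chasing shows that the number of exchanges is optimal up to a constant factor.

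| Algorithm to reproduce | Cost measure | Direct execution | `Replica-Tracking` | Lower bound |
|---|---|---|---|---|
| Master/slave | Exchanges with a server | $T$ | $O(\sqrt{T\Lambda})$ | $\Omega(\sqrt{T\Lambda})$ |
| Master/slave | Rounds, one vector per edge | $O(DT)$ | $O(D\sqrt{T\Lambda})+\widetilde O(T)$ | $\Omega(D\sqrt{T\Lambda}+T)$ |
| Master/slave | Gossip steps | $\widetilde O(T/\sqrt{1-\alpha_0})$ | $\widetilde O(\sqrt{T/(1-\alpha_0)})$ | |
| Gossip | Gossip steps | $T$ | $O(\sqrt{T\Lambda})$ | $\Omega(\sqrt{T\Lambda})$ |

*Table 1: Communication needed to reproduce $T$ nonexpansive steps. Here $\Lambda=\log(T/\varepsilon)$, $e^{-T}\le\varepsilon\le1/T$, and $\alpha_0$ is the mixing rate. Exchanges and gossip steps may carry several vectors. The lower bound in the second row is for rings and grids, with $O(\Lambda)$ bits per coordinate.*

The saving is paid for in local work and memory. In the second row, each local update is evaluated $O(D\Lambda)$ times. Also, reproducing an algorithm is a different task from minimizing a function, and we do not improve the known optimal rates for minimization.

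### 1.2 Related Work

Dynamic average consensus [ZM10] underlies the recipe of [LCCC20]. Han [Han19] used it in a general conversion of centralized algorithms. That conversion preserves steady states, and convergence is then certified case by case. For particular problem classes, optimal or near-optimal decentralized methods are known [SBB+17, TSCG22, KAK26], also under bandwidth constraints [Tyu26]. These methods do not reproduce a given algorithm. The standard way to do so is to complete every average, by a spanning tree or by accelerated gossip [SBB+17].

If all local updates are the identity, the task is to apply a power $W^T$ of the mixing matrix. Chebyshev polynomials achieve this with degree $O(\sqrt{T\log(1/\varepsilon)})$ [Car85, SV14]. That argument does not apply when other maps act between the factors $W$.

Parallel-in-time methods correct a guessed trajectory repeatedly [LMT01], sometimes in a pipeline like ours [CMO10]. They have been applied to sampling [ACV24] and to gradient descent [AKD26]. Their aim is to shorten the chain of sequential evaluations, which cannot be expected in our generality. For example, if each update is a cyclic shift of more than $T$ coordinates, a method confined to the span of its start and its earlier outputs needs $T$ sequential evaluations. We shorten only the chain of communications. Redundant computation was used to hide latency in [ALMZ96], where a processor may perform the work of other processors. Here no agent can evaluate another agent's update.

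Our predictor combines several known ideas. These are drift corrections as in gradient tracking and SCAFFOLD [KKM+20], the potential argument for online prediction with square loss [CLW96], and randomized multilevel estimation [RG15]. The use of many weakly coupled copies resembles the implementation of quantum transducers [BJY24]. The lower bounds of [AS15, SBB+17] restrict the form of the algorithm. We use pointer chasing [NW91, MYZ24] instead, which was applied to network lower bounds in [NDP11].

**Paper organization and notations.** Section 2 states the problem. Section 3 presents the algorithm, its guarantees and the lower bounds. Section 4 treats gossip, and Section 5 concludes. All proofs are in the appendix. We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|y\|_P^2=y^\top Py$ for $P\succeq0$. A vector without an agent index stacks the vectors of all agents, and $Wy$ abbreviates $(W\otimes I_d)y$.

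## 2 Problem Formulation and Preliminaries

### 2.1 The Reference Algorithm

There are $n$ agents on a known, connected, undirected graph of diameter $D$. Agent $j$ has a state $v_j=(x_j,u_j)$. The block $x_j\in\mathbb R^d$ is mixed with other agents. The block $u_j$ is private and may have any dimension. From a deterministic initial state, the *reference algorithm* performs, for $t=1,\dots,T$,

$$
\big(y_j^{(t)},u_j^{(t)}\big)=A_j^{(t)}\big(x_j^{(t-1)},u_j^{(t-1)}\big),\qquad x^{(t)}=W^{(t)}y^{(t)}. \tag{1}
$$

The maps $A_j^{(t)}$ are available to agent $j$ only, which may evaluate them at any point. The matrices $W^{(t)}\in\mathbb R^{n\times n}$ are public, deterministic and symmetric, with $0\preceq W^{(t)}\preceq I$. Two cases are of main interest.

- In a *master/slave algorithm*, $W^{(t)}$ averages over a set $S_t$ of participating agents and leaves the others unchanged. Full participation means $W^{(t)}=\frac1n\mathbf 1\mathbf 1^\top$.
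- In a *gossip algorithm*, $W^{(t)}=W$ is a doubly stochastic matrix supported on the graph.

### 2.2 Preliminaries

**Exchanges.** An *item* is one multiplication of a stacked vector by some $W^{(t)}$. Each agent supplies its block and receives its block of the product. An *exchange* processes a batch of items, all supplied before any result is returned. The *volume* of a protocol is its total number of items. The reference algorithm has $T$ exchanges and volume $T$.

**Rounds.** In a *round*, each edge carries one vector of $\mathbb R^d$ in each direction. A master/slave exchange with $b$ items takes at most $2(D+b)$ rounds. To see this, send the partial sums up a breadth-first tree one item after another, and send the averages down in the same way.

## 3 `Replica-Tracking`: Algorithm and Convergence

### 3.1 Algorithm Development

Write the mixing step as $x=y-(I-W^{(t)})y$. If the agents knew the disagreement $(I-W^{(t)})y$ in advance, they could run (1) without waiting. We therefore run $K$ replicas and let the early ones supply predictions for the later ones.

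A wrong prediction adds error, and a nonexpansive update need not remove any. However, exact averaging removes the part of a replica's error on which the agents disagree. We can afford a prediction error as large as this removed part. Thus the predictor must have square loss no larger than that of the unknown true disagreement, apart from a small initial term.

The predictor has three components.

- A tracker is updated once per *epoch* of $M$ replicas. It is cheap to maintain, but its delay causes an excess loss.
- At a random level, some replicas also use the disagreement of a shorter preceding block. Each level cancels the excess loss of the next coarser level. Finer levels cost more messages and are chosen less often.
- On rare occasions the replicas wait for the exact average. This cancels the excess loss of the finest level.

Fix integers $J\ge2$ and $R\ge1$, and set

$$
M=2^J,\qquad K=RM,\qquad \theta=\frac1J,\qquad \lambda=\frac{1+\theta}2,\qquad \rho=\theta(1-\theta).
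$$

Epoch $r$ is the set of replicas $\mathcal I_r=\{(r-1)M+1,\dots,rM\}$. For $0\le\ell<J$, cut each epoch into consecutive blocks of length $2^\ell$. Pair the first block with the second, the third with the fourth, and so on. We call these ordered pairs $(\mathcal B,\mathcal B')$ the *level-$\ell$ pairs*.

Each step $t$ receives a public random *mode*, drawn independently of everything else:

$$
\mathbb P(\text{level }\ell)=(1-\lambda)\lambda^{J-1-\ell},\qquad
\mathbb P(\text{sync})=\rho\lambda^J,\qquad
\mathbb P(\text{idle})=(1-\rho)\lambda^J. \tag{2}
$$

---

**Algorithm 1: `Replica-Tracking`**

Set $v^{(0),k}=v^{(0)}$ for $k=1,\dots,K$. For $t=1,\dots,T$:

1. Every agent applies its map to every replica: $(y_j^{(t),k},u_j^{(t),k})=A_j^{(t)}(v_j^{(t-1),k})$.
2. For each set $\mathcal B$ of replicas used below, one item gives
$$\delta(\mathcal B)=(I-W^{(t)})\,\frac1{|\mathcal B|}\sum_{k\in\mathcal B}y^{(t),k}.$$
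3. Form the trackers $s^1=0$ and $s^{r+1}=(1-\rho)s^r+\rho\,\delta(\mathcal I_r)$.
4. For $k\in\mathcal I_r$, form the prediction
$$
c^k=\begin{cases}
\delta(\{k\}) & \text{if the mode is sync},\\
(1-\theta)s^r+\theta\,\delta(\mathcal B) & \text{if the mode is level }\ell\text{ and }k\in\mathcal B'\text{ for a level-}\ell\text{ pair }(\mathcal B,\mathcal B'),\\
s^r & \text{otherwise.}
\end{cases}
$$
5. Set $x^{(t),k}=y^{(t),k}-c^k$, and output $\hat v^{(t)}=\frac1M\sum_{k\in\mathcal I_R}v^{(t),k}$.

---

Algorithm 1 defines the values to be computed. The computation itself is pipelined. Let $q_t$ be the number of sync steps before step $t$. Replica $k$ performs step $t$ during *phase* $k+q_t$, and each phase ends with one exchange. Within a phase, each replica therefore advances from one sync step to the next without communicating.

### 3.2 Assumptions and Key Parameters

**Assumption 1 (Lipschitz updates).** The families $(A_j^{(t)})_{j\le n}$ are deterministic, or random and independent across $t$. There are constants $L_t\ge1$ such that, for all $j,t,v,v'$,

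$$
\mathbb E\big\|A_j^{(t)}(v)-A_j^{(t)}(v')\big\|^2\le L_t^2\,\|v-v'\|^2 .
$$

All replicas use the same realization of a random map. For $0<\varepsilon\le1/3$, define

$$
\Gamma=\prod_{t=1}^TL_t,\qquad \Lambda=\log\frac{T\Gamma}{\varepsilon},\qquad
\zeta^2=\max_{t\le T}\ \mathbb E\big\|y^{(t)}\big\|^2_{I-W^{(t)}} .
$$

Under full participation, $\zeta^2$ is the largest expected sum of squared deviations of the agents' messages from their mean. We assume that it is finite. The algorithm does not need to know it.

**Remark 1.** The nonexpansive case $\Gamma=1$ includes the following.

- Federated averaging [MMR+17] on convex $L$-smooth losses, with step size at most $2/L$ and any number of local steps. The steps may be stochastic or proximal, and may include additive noise.
- Local resolvent steps for maximal monotone operators. These cover nonsmooth losses, private constraint sets and convex-concave games.
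- Either of the above applied jointly to shared and private parameters, as in personalized learning.

A nonexpansive server update can be absorbed into the next local map. Forward steps of size $\eta$ on monotone $L$-Lipschitz operators give $\log\Gamma\le\eta^2L^2T/2$. For Nesterov's method, ADMM and DANE, $\log\Gamma$ can be of order $T$ or more, and then our bounds give no saving.

**Metrics and convergence.** A protocol *$\varepsilon$-reproduces* the reference algorithm if each agent outputs its blocks of vectors $\hat v^{(1)},\dots,\hat v^{(T)}$ satisfying

$$
\mathbb E\max_{t\le T}\big\|\hat v^{(t)}-v^{(t)}\big\|^2\le\varepsilon^2\zeta^2. \tag{3}
$$

### 3.3 Theoretical Guarantees of `Replica-Tracking`

The first theorem gives the trade-off between local computation and communication. The results of this subsection are proved in Appendix A.

**Theorem 1 (`Replica-Tracking`, arbitrary $J$).** *Suppose that Assumption 1 holds. Let $J\ge2$ satisfy $H:=J2^J\le T$, and set $R=\lceil6J\Lambda\rceil$. Then `Replica-Tracking` $\varepsilon$-reproduces the reference algorithm. It evaluates each local map at most $7H\Lambda$ times. In expectation, it uses at most*

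$$
7H\Lambda+\frac{3T}{H}\ \text{ exchanges}\qquad\text{and volume}\qquad 14J^2\Lambda T .
$$

*At the cost of a factor $4$, these two bounds can be made to hold on every run.*

Balancing the two terms gives the square-root bound.

**Corollary 1.** *Under Assumption 1, the reference algorithm can be $\varepsilon$-reproduced with $O(\min\{T,\sqrt{T\Lambda}\})$ exchanges and volume $O(T\Lambda\log^2(2T))$.*

On a network, the diameter is paid once per exchange, whatever the batch size. Since the volume remains nearly linear, we obtain the following result.

**Theorem 2 (master/slave algorithms on any network).** *Under Assumption 1, every master/slave algorithm can be $\varepsilon$-reproduced on any connected graph of diameter $D$ in*

$$
O\Big(D\sqrt{T\Lambda}+T\Lambda\log^2(2D)\Big)
$$

*rounds. Each local map is evaluated $O(D\Lambda)$ times.*

For $T\ge D^2$ the second term dominates, and the topology enters only through $\log^2(2D)$.

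**Remark 2.** Exact real messages are not needed. Suppose that bounds $\|y_j^{(t)}\|\le Y$ and $\zeta\ge\zeta_0>0$ are known. Then Theorem 2 holds with $O(\Lambda+\log(ndY/\zeta_0))$ bits per coordinate; see Appendix A.3.

### 3.4 Lower Bounds

We now allow any randomized protocol, with shared randomness and unlimited computation. Each agent has a complete description of its own maps. Each edge carries $B$ bits per round in each direction, and we count rounds in the worst case. The proof is in Appendix B.

**Theorem 3.** *There are universal constants $c,C>0$ such that the following holds for $n\ge2$, $T\ge C$, $\Gamma\ge1$ and $\varepsilon\le e^{-12}$. Fix a set $S$ of agents. Consider a protocol that $\varepsilon$-reproduces every master/slave algorithm with $S_t\equiv S$, no private state, and deterministic $\Gamma^{1/T}$-Lipschitz maps.*

*(a) Suppose that $S$ contains sets $U,V$ at graph distance $\Delta\ge1$ with $|U|=|V|\ge|S|/4$. If $d\ge CT^4\log(nTB)$, the protocol needs at least*

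$$
c\,\Delta\,\min\Big\{T,\sqrt{T\log(\Gamma/\varepsilon)}\Big\}
$$

*rounds. This remains true if only the last iterate is required.*

*(b) If all agents participate and some agent has degree $g$, the protocol needs at least $\big(Td\log_2\frac1{10\varepsilon}-1\big)/(gB)$ rounds.*

For $\varepsilon\le1/T$ we have $\log(\Gamma/\varepsilon)\ge\Lambda/2$. Part (a) with two agents then shows that the number of exchanges in Corollary 1 is optimal, even if messages have $\exp(\Omega(d/T^4))$ bits.

Taking $S$ to be two agents at distance $D$ shows that the first term of Theorem 2 is necessary on *every* graph, provided that $\Lambda\le T$. On rings and grids one can take $\Delta\asymp D$ with full participation. On these graphs, part (b) shows that the second term is necessary up to logarithmic factors when $\Gamma=1$ and $B=O(d\Lambda)$.

## 4 Generalizing Chebyshev Acceleration to Nonlinear Gossip

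For a gossip algorithm, an exchange is a single communication with the neighbors. We call it a *gossip step*. No spanning tree is involved, and the agents need only a common random seed for the modes. The results of this section are proved in Appendix C.

**Theorem 4.** *Under Assumption 1, every gossip algorithm can be $\varepsilon$-reproduced in $O(\sqrt{T\Lambda})$ gossip steps. In total, $O(T\Lambda\log^2(2T))$ vectors cross each edge.*

*Conversely, let $T>16$ and $e^{-T}\le\varepsilon\le1/T$. There is a graph and a mixing matrix for which $\lfloor\frac14\sqrt{T\log(1/\varepsilon)}\rfloor$ gossip steps are necessary, even with identity maps and unbounded messages.*

Thus the worst-case number of gossip steps for $WA^{(T)}\cdots WA^{(1)}$, with arbitrary nonexpansive local maps, has the same order as for $W^T$. This applies, for instance, to the adapt-then-combine form of decentralized SGD on smooth convex losses.

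The theorem also gives a version of Theorem 2 that uses gossip alone.

**Corollary 2.** *Let $W\succeq0$ be a symmetric doubly stochastic matrix supported on the graph, with $\alpha_0=\|W-\frac1n\mathbf 1\mathbf 1^\top\|<1$. Under Assumption 1, a master/slave algorithm with full participation can be $\varepsilon$-reproduced in*

$$
O\left(\sqrt{\frac{T}{1-\alpha_0}}\ \log\frac{T\Gamma}{\varepsilon(1-\alpha_0)}\right)
$$

*gossip steps.*

**Remark 3.** Gradient descent needs $T=\widetilde O(\kappa)$ steps on local losses with condition number $\kappa$. Corollary 2 reproduces these steps in $\widetilde O(\sqrt{\kappa/(1-\alpha_0)})$ gossip steps. Up to logarithms, this is the optimal count of [SBB+17] for finding the minimizer alone.

## 5 Conclusions

An algorithm that alternates nonexpansive local updates with symmetric averaging can be reproduced with quadratically fewer sequential exchanges and nearly the same volume. The square root is optimal. For long runs of such algorithms, removing the parameter server costs only logarithmic factors in communication rounds.

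Two questions remain open. We do not know whether the number of replicas can be reduced for general nonexpansive maps. We also do not know whether the logarithmic overhead in volume is necessary.

## Appendix A. Proofs of Theorem 1 and Theorem 2

Give replica $k\in\mathcal I_r$ the weight $\omega_k=(1-\rho)^{R-r}/M$. We use two lemmas, proved in Appendices D and E.

**Lemma 1 (prediction error).** *Fix vectors $z^1,\dots,z^K,z^\star$ in a Euclidean space. Let $\hat z^k$ be the predictions given by lines 3 and 4 of Algorithm 1 when $\delta(\mathcal B)$ is replaced by the mean of $(z^k)_{k\in\mathcal B}$. If the mode is drawn from (2), then*

$$
\mathbb E\sum_k\omega_k\|z^k-\hat z^k\|^2\le\sum_k\omega_k\|z^k-z^\star\|^2+\frac{(1-\rho)^R}{\rho}\|z^\star\|^2 .
$$

**Lemma 2 (schedule).** *Algorithm 1 can be executed with at most $K+Q$ exchanges, where $Q$ is the number of sync steps. Moreover, $\mathbb EQ\le3T/H$, and the expected volume is at most $2JRT$. Both $Q$ and the volume depend only on the modes.*

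### A.1 Proof of Theorem 1

Define the weighted error

$$
\mathcal E_t=\mathbb E\sum_k\omega_k\big\|v^{(t),k}-v^{(t)}\big\|^2,\qquad \mathcal E_0=0 .
$$

**Step 1: the mixing step.** Fix $t$ and omit it from the notation. Let $\hat y^k$ be the predictions of Lemma 1 for the inputs $y^1,\dots,y^K$. Given the mode, each prediction is a linear combination of the inputs with scalar coefficients. Hence $c^k=(I-W)\hat y^k$. Since the reference satisfies $x=Wy$, we get

$$
x^k-x=W(y^k-y)+(I-W)(y^k-\hat y^k).
$$

The eigenvalues of $W$ lie in $[0,1]$. Convexity of the square, applied in an eigenbasis of $W$, gives

$$
\|x^k-x\|^2\le\|y^k-y\|_W^2+\|y^k-\hat y^k\|_{I-W}^2. \tag{4}
$$

The vectors $y$ and $y^k$ depend only on the maps up to step $t$ and on the modes before step $t$. They are therefore independent of the mode of step $t$. Condition on them, and apply Lemma 1 with $z^k=(I-W)^{1/2}y^k$ and $z^\star=(I-W)^{1/2}y$. Together with (4) and $\|\cdot\|_W^2+\|\cdot\|_{I-W}^2=\|\cdot\|^2$, this yields

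$$
\mathbb E\sum_k\omega_k\|x^k-x\|^2\le\mathbb E\sum_k\omega_k\|y^k-y\|^2+\frac{(1-\rho)^R}{\rho}\zeta^2. \tag{5}
$$

**Step 2: the local step.** Add the weighted errors of the private blocks to both sides of (5). The maps of step $t$ are independent of all states at step $t-1$. Assumption 1 thus gives

$$
\mathcal E_t\le L_t^2\,\mathcal E_{t-1}+\frac{(1-\rho)^R}{\rho}\zeta^2. \tag{6}
$$

It follows that $\mathcal E_t\le T\Gamma^2(1-\rho)^R\zeta^2/\rho$ for every $t\le T$.

**Step 3: the output.** The replicas of the last epoch have weight $1/M$. By Jensen's inequality, $\mathbb E\|\hat v^{(t)}-v^{(t)}\|^2\le\mathcal E_t$. Since $\rho\ge1/(2J)$, we have $1/\rho\le T$ and $(1-\rho)^R\le e^{-3\Lambda}$. Therefore

$$
\mathbb E\max_t\|\hat v^{(t)}-v^{(t)}\|^2\le\sum_{t=1}^T\mathcal E_t\le T^3\Gamma^2e^{-3\Lambda}\zeta^2\le\varepsilon^3\zeta^2\le\frac{\varepsilon^2\zeta^2}{3}. \tag{7}
$$

**Step 4: the cost.** We have $R\le7J\Lambda$, and so $K\le7H\Lambda$. Lemma 2 now gives the stated expectations.

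By Markov's inequality, with probability at least $1/2$ both $Q$ and the volume are at most four times their means. Redraw the modes before the run until this event occurs. Conditioning on it at most doubles the left side of (7), so (3) still holds. ∎

### A.2 Proofs of Corollary 1 and Theorem 2

The possible values of $H$ are $8,24,64,\dots$, and consecutive values have ratio at most $3$. For each $H_0\ge8$ we can therefore choose $H\in(H_0/3,H_0]$.

For Corollary 1, let $H_0=\sqrt{T/\Lambda}$. If $H_0\ge8$, apply Theorem 1. Otherwise $T\le8\sqrt{T\Lambda}$, and we run the reference algorithm itself.

For Theorem 2, let $H_0=\min\{D,\sqrt{T/\Lambda}\}$. If $H_0<8$, direct execution takes $2(D+1)T=O(T+D\sqrt{T\Lambda})$ rounds. Otherwise one agent draws the modes and broadcasts them in $O(D+T)$ rounds. By Section 2.2 and Theorem 1, the run then takes

$$
O\big(DH\Lambda+DT/H+J^2\Lambda T\big)
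$$

rounds. Here $DH\Lambda\le D\sqrt{T\Lambda}$, $DT/H\le3\max\{T,D\sqrt{T\Lambda}\}$ and $J\le\log_2D$. Finally, $K\le7H\Lambda\le7D\Lambda$. ∎

### A.3 Finite Precision

After each local map, project its $y$-block onto the ball of radius $Y$. This changes neither the reference run nor the constants $L_t$. Every vector that an agent supplies to an item now has norm at most $Y$.

Round these vectors to a grid of spacing $\xi/\sqrt{nd}$, and add them exactly along the tree. Each $\delta(\mathcal B)$ then has error at most $\xi$. Each $c^k$ is a convex combination of such vectors and zero, so it also has error at most $\xi$. Since $\sum_k\omega_k\le1/\rho$, Minkowski's inequality replaces (6) by

$$
\sqrt{\mathcal E_t}\le L_t\sqrt{\mathcal E_{t-1}}+\big((1-\rho)^{R/2}\zeta+\xi\big)/\sqrt\rho .
$$

Double $R$ and take $\xi=\zeta_0e^{-3\Lambda}$. Then $\sum_t\mathcal E_t\le4T^4\Gamma^2e^{-6\Lambda}\zeta^2\le\varepsilon^2\zeta^2/3$, as in (7). The partial sums need $O(\log(ndY/\xi))$ bits per coordinate. ∎

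## Appendix B. Proof of Theorem 3

We use two published results. Kirszbraun's theorem [Kir34] states that a Lipschitz map from a subset of $\mathbb R^d$ to $\mathbb R^d$ extends to all of $\mathbb R^d$ with the same constant.

The second result concerns pointer chasing. Alice holds $\pi_A:[m]\to[m]$ and Bob holds $\pi_B:[m]\to[m]$. Set $p_0=1$. Let $p_i=\pi_A(p_{i-1})$ for odd $i$, and $p_i=\pi_B(p_{i-1})$ for even $i$. Consider a randomized protocol with at most $k-1$ alternating messages, in which Alice speaks first. If it computes $p_k\bmod2$ with error at most $1/3$, then it communicates $\Omega(m/k)$ bits [MYZ24, Theorem 1.2 and Corollary 1.3]. The bound is proved for uniformly random inputs, so it allows shared randomness.

### B.1 Proof of Part (a)

Set

$$
\Lambda_0=\log(\Gamma/\varepsilon)\ge12,\qquad h=\Big\lceil\max\big\{8,\sqrt{50T/\Lambda_0}\big\}\Big\rceil,\qquad k=\lfloor T/h\rfloor .
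$$

For large $C$, we have $k\ge8$ and $k=\Omega(\min\{T,\sqrt{T\Lambda_0}\})$. We show that more than $k\Delta/4$ rounds are needed. Let $m=C'T^2n^3B$ for a sufficiently large even constant $C'$.

**Step 1: encoding pointer histories.** Choose $k+1$ mutually orthogonal subspaces of $\mathbb R^d$, indexed by $i=0,\dots,k$. In subspace $i$, choose unit vectors $a_w$ indexed by the words $w\in[m]^i$, such that

$$
|\langle a_w,a_{w'}\rangle|\le1/T\qquad\text{for }w\ne w'.
$$

By Hoeffding's inequality and a union bound, normalized random sign vectors of dimension $O(T^2k\log m)$ have this property with positive probability. The total dimension is $O(T^4\log(nTB))$, as allowed.

For $w\in[m]^{i-1}$, form $w^+\in[m]^i$ by appending the image of the last letter of $w$. Use $\pi_A$ if $i$ is odd and $\pi_B$ if $i$ is even. The last letter of the empty word is taken to be $1$. Define

$$
e_w(\phi)=a_w\cos\phi+a_{w^+}\sin\phi .
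$$

The map $w\mapsto w^+$ is injective. Hence, for distinct $w,w'\in[m]^{i-1}$ and every $\phi$,

$$
2-2/T\le\|e_w(\phi)-e_{w'}(\phi)\|^2\le2+2/T. \tag{8}
$$

**Step 2: choosing a rotation.** Let $f=|U|/|S|\in[1/4,1/2]$. For $0\le\psi\le\pi/2$, the complex number $1-f+fe^{\mathrm i\psi}$ has argument at least $f\sin\psi\ge\psi/(2\pi)$. By continuity, some $\psi\le\pi^2/h$ satisfies

$$
1-f+fe^{\mathrm i\psi}=\mu\,e^{\mathrm i\pi/(2h)} \tag{9}
$$

with $\mu>0$. Here $\mu^2=1-2f(1-f)(1-\cos\psi)\ge1-25/h^2$. Since $h\ge8$, it follows that $\mu\ge e^{-25/h^2}>1/2$. Set

$$
\gamma=\min\big\{1/\mu,\ \Gamma^{1/T}e^{-2/T}\big\},\qquad \sigma_t=(\gamma\mu)^t\le1 .
$$

**Step 3: defining the maps.** All agents start at $a_\emptyset$. The first $kh$ steps form $k$ stages of length $h$. The set $U$ is active in odd stages, and $V$ is active in even stages.

Consider step $t=(i-1)h+b+1$, where $0\le b<h$, and put $\phi=b\pi/(2h)$. The active agents apply a map satisfying

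$$
\sigma_{t-1}\,e_w(\phi)\ \longmapsto\ \gamma\,\sigma_{t-1}\,e_w(\phi+\psi)\qquad\text{for all }w\in[m]^{i-1}.
$$

By (8), this assignment has Lipschitz constant at most $\gamma e^{2/T}\le\Gamma^{1/T}$. Extend it by Kirszbraun's theorem. All other agents apply $x\mapsto\gamma x$. After step $kh$, all agents apply the identity.

The maps of $U$ depend only on $\pi_A$, and the maps of $V$ depend only on $\pi_B$. The remaining maps depend on neither.

By (9), one step followed by averaging takes $\sigma_{t-1}e_w(\phi)$ to $\sigma_te_w(\phi+\pi/(2h))$. Each stage therefore turns the direction of the common iterate from $a_w$ to $a_{w^+}$. The agents in $S$ finish at $\sigma_{kh}\,a_{(p_1,\dots,p_k)}$, where

$$
\sigma_{kh}\ge\sigma_T\ge\min\big\{1,\ \Gamma e^{-2-25T/h^2}\big\}\ge\min\big\{1,\ \varepsilon e^{\Lambda_0/2-2}\big\}\ge50\varepsilon .
$$

**Step 4: decoding the pointer.** Every local output has norm at most $2$, so $\zeta^2\le4|S|$. By (3), the mean of the final outputs of the agents in $U$ has mean square error at most $4\varepsilon^2|S|/|U|\le16\varepsilon^2$.

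The points $\sigma_{kh}a_w$, $w\in[m]^k$, are at least $50\varepsilon$ apart. Choosing the nearest one therefore recovers $p_k$ with error probability at most $16/625<1/3$.

**Step 5: simulating the network.** Suppose that the protocol takes $N\le k\Delta/4$ rounds. Make all its randomness shared, and divide the rounds into periods of length $\Delta$.

Assume that, at the start of a period, both players know all messages sent so far by $U\cup V$. They can then compute all other past messages, because the remaining agents have no input. New messages from $V$ cannot affect what $U$ sends during this period. Alice can therefore compute all messages that $U$ sends during the period, and Bob can do the same for $V$. They send these to each other, which restores the assumption.

At the end, Alice computes the outputs of $U$ and announces the parity of the decoded pointer. The players use at most $2\lceil N/\Delta\rceil+1\le k/2+3\le k-1$ messages. They communicate at most $Nn^2B+1\le Tn^3B+1$ bits. For large $C'$, this contradicts the bound $\Omega(m/k)$. ∎

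### B.2 Proof of Part (b)

Let agent $j$ have degree $g$, and let all its maps be zero. At step $t$, all other agents apply the constant map with value $z_t$. Draw the $z_t$ independently and uniformly from a $10\varepsilon$-separated subset of the unit ball with at least $(10\varepsilon)^{-d}$ points.

For every such choice, $\zeta\le1$ and $x_j^{(t)}=(1-1/n)z_t$. The possible values of $x_j^{(t)}$ are at least $5\varepsilon$ apart. By (3) and Markov's inequality, agent $j$ recovers all the $z_t$ with probability at least $3/4$.

In $N$ rounds it receives $NgB$ bits, so its success probability is at most $2^{NgB}(10\varepsilon)^{dT}$. Comparing the two bounds proves the claim. ∎

## Appendix C. Proofs of Theorem 4 and Corollary 2

### C.1 Proof of Theorem 4

The upper bound is Corollary 1, since an item sends one vector across each edge in each direction.

For the lower bound, take a ring with more than $2T+1$ agents. Let $W$ give weight $1/2$ to the agent itself and $1/4$ to each neighbor. Take $d=1$ and identity maps. One agent starts at $+1$ or $-1$, and all others start at $0$. Then $\zeta\le1$.

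Let $r=\lfloor\frac14\sqrt{T\log(1/\varepsilon)}\rfloor\le T/4$. At time $T$, an agent at distance $r$ has the value $\pm P_r$, where

$$
P_r=4^{-T}\binom{2T}{T+r}\ge\frac1{2\sqrt T}\Big(\frac{T-r}{T+r}\Big)^r\ge\frac{e^{-4r^2/T}}{2\sqrt T}\ge\frac{\varepsilon^{3/4}}2>\varepsilon .
$$

After fewer than $r$ gossip steps, this agent's output does not depend on the sign. For one of the two signs its mean square error is at least $P_r^2$, which violates (3). ∎

### C.2 Proof of Corollary 2

Write $\Pi=\frac1n\mathbf 1\mathbf 1^\top$ and $b=\lceil3\Lambda/(1-\alpha_0)\rceil$. Replace each multiplication by $\Pi$ with $b$ multiplications by $W$, separated by identity maps. This is a gossip algorithm with $Tb$ steps and the same $\Gamma$. Mark its variables with a tilde.

We have

$$
W^b\tilde y-\Pi y=W^b(\tilde y-y)+(W^b-\Pi)(I-\Pi)y .
$$

Let $e_t$ be the root mean square distance between the two runs after $t$ steps of the original algorithm. Then $e_t\le L_te_{t-1}+\alpha_0^b\zeta$. Hence both $e_t$ and $L_te_{t-1}$ are at most $T\Gamma e^{-3\Lambda}\zeta\le\varepsilon^3\zeta/T^2$. In particular, $\sum_te_t^2\le(\varepsilon\zeta/2)^2$.

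For every $i\ge0$ we also have

$$
\|W^i\tilde y\|_{I-W}\le\|(I-\Pi)\tilde y\|\le\|(I-\Pi)y\|+\|\tilde y-y\| ,
$$

so $\tilde\zeta\le2\zeta$. Apply Theorem 4 to the gossip algorithm with accuracy $\varepsilon/4$. The triangle inequality gives (3). The number of gossip steps is $O(\sqrt{Tb\log(4Tb\Gamma/\varepsilon)})$, which is within the stated bound. ∎

## Appendix D. Proof of Lemma 1

The trackers do not depend on the mode. We first bound the loss within one epoch, and then sum over the epochs.

### D.1 Loss Within an Epoch

Fix an epoch $\mathcal I_r$. Write $s=s^r$ and $e^k=z^k-s$, and let $\bar e$ be the mean of the $e^k$ over the epoch. For a block $\mathcal B$, put $\Sigma_{\mathcal B}=\sum_{k\in\mathcal B}e^k$. For $0\le\ell\le J$, define

$$
E_\ell=\sum_{\mathcal B}\|\Sigma_{\mathcal B}\|^2,
$$

where the sum runs over the consecutive blocks of length $2^\ell$ in the epoch. Thus $E_0=\sum_k\|e^k\|^2$ and $E_J=M^2\|\bar e\|^2$.

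Let $F_r=\sum_{k\in\mathcal I_r}\|z^k-\hat z^k\|^2$. In sync mode $F_r=0$, and in idle mode $F_r=E_0$.

At level $\ell$, consider a pair $(\mathcal B,\mathcal B')$. The residual $z^k-\hat z^k$ equals $e^k$ on $\mathcal B$ and $e^k-\theta2^{-\ell}\Sigma_{\mathcal B}$ on $\mathcal B'$. Summing over the pairs gives

$$
F_r=E_0-\theta2^{-\ell}\sum_{(\mathcal B,\mathcal B')}2\langle\Sigma_{\mathcal B},\Sigma_{\mathcal B'}\rangle+\theta^22^{-\ell}\sum_{(\mathcal B,\mathcal B')}\|\Sigma_{\mathcal B}\|^2 .
$$

The first sum equals $E_{\ell+1}-E_\ell$, and the second is at most $E_\ell$. Therefore

$$
F_r\le E_0-\theta2^{-\ell}\big(E_{\ell+1}-(1+\theta)E_\ell\big). \tag{10}
$$

Since $2\lambda=1+\theta$ and $1-\lambda=(1-\theta)/2$, the probabilities (2) satisfy

$$
\mathbb P(\text{level }\ell)\,\theta2^{-\ell}=\frac\rho M(1+\theta)^{J-1-\ell}.
$$

With these coefficients, the terms in (10) telescope:

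$$
\sum_{\ell=0}^{J-1}(1+\theta)^{J-1-\ell}\big(E_{\ell+1}-(1+\theta)E_\ell\big)=E_J-(1+\theta)^JE_0 .
$$

Using $(1+\theta)^J/M=\lambda^J$, we conclude that

$$
\mathbb EF_r\le(1-\rho\lambda^J)E_0-\frac\rho ME_J+\rho\lambda^JE_0=E_0-\rho M\|\bar e\|^2. \tag{11}
$$

### D.2 Summing over the Epochs

Put $a=s^r-z^\star$, so that $s^{r+1}-z^\star=a+\rho\bar e$. Expanding the squares gives

$$
\sum_{k\in\mathcal I_r}\|z^k-z^\star\|^2=E_0+2M\langle\bar e,a\rangle+M\|a\|^2
$$

and

$$
\frac M\rho\Big((1-\rho)\|a\|^2-\|a+\rho\bar e\|^2\Big)=-M\|a\|^2-2M\langle\bar e,a\rangle-\rho M\|\bar e\|^2 .
$$

The right sides add up to the right side of (11). Hence

$$
\mathbb EF_r\le\sum_{k\in\mathcal I_r}\|z^k-z^\star\|^2+\frac M\rho\Big((1-\rho)\|s^r-z^\star\|^2-\|s^{r+1}-z^\star\|^2\Big).
$$

Multiply by $(1-\rho)^{R-r}/M$ and sum over $r=1,\dots,R$. The tracker terms telescope. Since $s^1=0$, their sum is at most $(1-\rho)^R\|z^\star\|^2/\rho$. ∎

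## Appendix E. Proof of Lemma 2

### E.1 Number of Exchanges

Replica $k$ evaluates the local maps of step $t$ in phase $k+q_t$. Within a phase, it takes its steps in increasing order. The item $\delta(\mathcal B)$ of step $t$ is placed in the exchange that ends phase $\max\mathcal B+q_t$. All its inputs have been computed by then.

We check that $x^{(t),k}$ is available when step $t+1$ needs it.

- If step $t$ is not a sync step, $c^k$ involves only sets $\mathcal B$ with $\max\mathcal B<k$. Their items return before phase $k+q_t$. Hence $x^{(t),k}$ can be formed at once, in phase $k+q_t=k+q_{t+1}$.
- If step $t$ is a sync step, $c^k$ returns at the end of phase $k+q_t$. Hence $x^{(t),k}$ is available in phase $k+q_t+1=k+q_{t+1}$.

The schedule is therefore feasible, and its last exchange ends phase $K+q_T\le K+Q$. Since $\rho\le1/J$ and $\lambda^J\le e/M$, we have $\mathbb EQ=T\rho\lambda^J\le3T/H$.

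### E.2 Volume

Fix a step and an epoch. The tracker uses one item. Level $\ell$ uses $2^{J-1-\ell}$ further items, and sync mode uses $M$. The expected number of items is

$$
1+(1-\lambda)\sum_{i=0}^{J-1}(1+\theta)^i+\rho(1+\theta)^J\le1+\frac{(e-1)J}{2}+\frac e4\le2J .
$$

Summing over the $T$ steps and $R$ epochs gives $2JRT$. ∎
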